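\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{them}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{thmC}{Theorem C}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}

\begin{document}

\title[Sharp Domain Assumptions for Second-order Conditions]{Sharp Domain Assumptions for Second-order Optimality Conditions of Convex Functions in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wei and Yao proved that three second-order optimality conditions are equivalent for a paraconcave, twice Mosco epi-differentiable function on a Hilbert space, assuming among other things that its second-order mixed proximal subdifferential has full domain. For lower semicontinuous convex functions on an infinite-dimensional Hilbert space, we find all closed convex cones $K$ for which it is enough to assume that this domain contains $K$. Under both paraconcavity and twice epi-differentiability, they are the cones making zero angle with every infinite-dimensional closed subspace; some of them contain no line. Under twice epi-differentiability alone, they are the cones containing a closed subspace of finite codimension. Under paraconcavity alone, only the whole space works. With neither hypothesis, no cone works. We apply these results to strict local minimizers of order two.
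\end{abstract}

\maketitle

\section{Introduction}

For a smooth function, the second-order sufficient condition for a minimum is the coercivity of the Hessian. For a nonsmooth function, variational analysis offers several substitutes for the Hessian (cf. \cite{RW}). One may take limits of second-order difference quotients, take tangents to the graph of the subdifferential, or take normals to this graph. These constructions lead to the second-order optimality conditions of the {\it first}, {\it second} and {\it third kind}, studied in finite dimensions by Eberhard and Wenczel \cite{EW} and by Eberhard and Mordukhovich \cite{EM}. The third condition tests only the directions in which a second-order subdifferential is nonempty, and there may be few of them.

In finite dimensions, the tangential approach is well understood. Arag\'on Artacho and Geoffroy \cite{AG} characterized quadratic growth of convex functions through the graphical derivative of the subdifferential. Chieu, Hien, Nghia and Tuan \cite{CHNT} extended this to wider classes, and showed that the condition of the second kind does not by itself imply quadratic growth. For the normal approach, Chieu, Lee and Yen \cite{CLY} and Khanh, Khoa, Mordukhovich and Phat \cite{KKMP} obtained necessary conditions at the reference point and sufficient conditions on a neighborhood of it.

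Wei and Yao \cite{WY} carried the three conditions over to a Hilbert space $H$ by means of a mixed (strong--weak) contingent cone. They proved their equivalence for paraconcave, twice epi-differentiable functions under additional assumptions. The main one is that the second-order mixed proximal subdifferential has domain $H$, and in \cite[Remark 4.3]{WY} they point out how little is known about this domain. We ask how far this assumption can be weakened. Call a closed convex cone $K$ {\it determining} for a class of functions if the three conditions are equivalent for each function of the class for which this domain contains $K$.

We give a complete answer for lower semicontinuous {\it convex} functions on an infinite-dimensional $H$. Twice epi-differentiability is always meant in the sense of Mosco. By Theorems \ref{t1}--\ref{t3}, the determining cones are the following.

\begin{center}
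\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.42\textwidth}|p{0.48\textwidth}}
Hypotheses besides convexity & Determining cones\\ \hline
paraconcave, twice epi-differentiable & those at zero angle with every infinite-dimensional closed subspace\\
twice epi-differentiable & those containing a closed subspace of finite codimension\\
paraconcave & only $H$\\
none & none
\end{tabular}
\end{center}

For example, the pointed cone $\{(s,x)\in\R\times\ell^2: s\geq\|x\|_p\}$ is determining in the first row when $p>2$, but not when $p=2$. The counterexamples for the first and third rows have Lipschitz gradients. Those for the second row can be given H\"older gradients with any exponent below $1$. The last row is settled by a $C^1$ convex function whose second-order mixed proximal subdifferential is the identity and which fails the condition of the first kind.

Section 2 fixes the notation. Section 3 collects properties of the second-order derivatives of convex functions and contains the three main constructions. The classification is proved in Section 4. Section 5 draws the consequences for strict local minimizers of order two, and Section 6 concludes.

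\section{Preliminaries}

Throughout, $H$ is a real Hilbert space with unit sphere $S_H$ and identity operator $I$. Weak convergence is written $\rightharpoonup$, and $|\cdot|$ is the Euclidean norm. For a closed convex cone $K$, we write $P_K$ for the metric projection, $d(\cdot,K)$ for the distance function, and
$$
K^*:=\{c\in H:\ip{c}{h}\geq0\ \ \forall h\in K\}.
$$
We have $K^{**}=K$. For $y\in H$, the vector $c=P_Ky-y$ lies in $K^*$ and satisfies $\ip{c}{y}=-\|c\|^2$.

For a convex function, the proximal subdifferential is the subdifferential $\partial f$ of convex analysis, and a stationary point is a global minimizer. After a translation, we may therefore work at the origin with the class
$$
\Gamma:=\{f:H\to[0,+\infty]: f \text{ is convex and lower semicontinuous},\ f(0)=0\}.
$$
For $f\in\Gamma$, $x\in H$ and $\mu>0$, the function $f+\frac1{2\mu}\|\cdot-x\|^2$ has a unique minimizer $y$, the {\it proximal point}, and $(x-y)/\mu\in\partial f(y)$.

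A real-valued function $f$ is {\it paraconcave} if $f-\frac c2\|\cdot\|^2$ is concave for some $c>0$. Every function with Lipschitz gradient is paraconcave.

A sequence $g_n$ {\it Mosco converges} to $g$ if $\liminf g_n(y_n)\geq g(y)$ whenever $y_n\rightharpoonup y$, and every $y$ is the norm limit of a sequence $y_n$ with $g_n(y_n)\to g(y)$. For $f\in\Gamma$ and $t>0$, put
$$
f_t(y):=t^{-2}f(ty),\qquad\text{so that}\qquad \partial f_t(y)=t^{-1}\partial f(ty).
$$
The function $f$ is {\it twice epi-differentiable} (at $0$ for $0$) if $f_{t_n}$ Mosco converges to one and the same function for all sequences $t_n\to0^+$. We denote by $\Gamma_p$ the paraconcave members of $\Gamma$ and by $\Gamma_e$ the twice epi-differentiable ones.

Members of $\Gamma$ are weakly lower semicontinuous. Hence, if $f_t$ increases pointwise as $t\downarrow0$, then $f\in\Gamma_e$ and the Mosco limit is the pointwise limit. This applies in particular when $f\in\Gamma$ is {\it 2-homogeneous}, that is, $f_t=f$ for all $t>0$.

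We need the following part of Attouch's theorem \cite[Theorem 3.66]{At}.

\begin{thmA}
Let $g_n,g$ be proper lower semicontinuous convex functions on $H$ such that $g_n$ Mosco converges to $g$. Then each $(y,v)\in\gph\partial g$ is the norm limit of a sequence $(y_n,v_n)\in\gph\partial g_n$.
\end{thmA}

\section{Second-order derivatives of a convex function}

We recall the derivatives of \cite{WY} in a shortened notation. Let $f\in\Gamma$. The {\it second-order lower Dini-directional derivative} $f''_-(0,0,\cdot)$ equals $2q_f$, where
$$
q_f(h):=\liminf_{h'\to h,\ t\downarrow0}f_t(h').
$$
If $f\in\Gamma_e$, then $q_f$ is the Mosco limit of $f_t$, and it is a 2-homogeneous member of $\Gamma$.

The {\it mixed contingent cone} $T_f$ consists of the pairs $(y,v)$ for which there are $t_n\to0^+$, $y_n\to y$ and $v_n\rightharpoonup v$ with $v_n\in\partial f_{t_n}(y_n)$. It is the graph of the {\it second-order mixed graphical derivative} $D^2_Mf(0,0)$. The {\it second-order mixed proximal subdifferential} $G_f:=\partial^2_Mf(0,0)$ is given by
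\begin{equation}\label{G}
w\in G_f(h)\iff \ip{w}{y}\leq\ip{h}{v}\quad\forall (y,v)\in T_f.
\end{equation}
The graph of $G_f$ is a closed convex cone.

We start with two elementary propositions. Part (i) of the first is known (cf. \cite{Do} and \cite[Theorem 13.40]{RW}). The last inequality of the second is a variant of \cite[Proposition 4.2]{WY}.

\begin{pro}\label{pe}
Let $f\in\Gamma_e$ and $q:=q_f$. Then:

{\rm (i)} $T_f=\gph\partial q$, and $\ip{v}{y}=2q(y)$ for $(y,v)\in T_f$. In particular, $G_f=G_q$.

{\rm (ii)} $\ip{w}{h}\geq2q(-h)$ whenever $w\in G_f(h)$.

{\rm (iii)} If $q(z)=0$, then $0\in G_f(-z)$.
\end{pro}

\begin{proof}
(i) Theorem A gives $\gph\partial q\subset T_f$. Let $(y,v)\in T_f$, with sequences $t_n,y_n,v_n$ as in the definition, and let $(y',v')\in\gph\partial q$. Choose $(y_n',v_n')\in\gph\partial f_{t_n}$ converging to $(y',v')$ in norm. From $\ip{v_n-v'_n}{y_n-y'_n}\geq0$ we get $\ip{v-v'}{y-y'}\geq0$. Since $\partial q$ is maximal monotone, $v\in\partial q(y)$. The function $s\mapsto s^2q(y)-s\ip{v}{y}$ on $(0,\infty)$ is then minimal at $s=1$, so $\ip{v}{y}=2q(y)$.

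(ii) For $\mu>0$, take $(y_\mu,v_\mu)\in\gph\partial q$ with $y_\mu+\mu v_\mu=-h$. As $\ip{v_\mu}{y_\mu}\geq0$, we have $\|y_\mu\|\leq\|h\|$. By (i) and \eqref{G},
$$
2q(y_\mu)+\mu^{-1}\|y_\mu+h\|^2=-\ip{h}{v_\mu}\leq-\ip{w}{y_\mu}\leq\|w\|\|h\|.
$$
Thus $y_\mu\to-h$ as $\mu\downarrow0$, and lower semicontinuity gives (ii).

(iii) For $(y,v)\in\gph\partial q$ and $s>0$, we have $0=q(sz)\geq q(y)+\ip{v}{sz-y}$. Letting $s\to\infty$ gives $\ip{-z}{v}\geq0$.
\end{proof}

\begin{pro}\label{pp}
Let $f\in\Gamma_p$. Then there is $L\geq1$ such that:

{\rm (i)} for every $y\in H$, there is $v$ with $(y,v)\in T_f$, $\|v\|\leq L\|y\|$ and $\ip{v}{y}\geq q_f(y)$;

{\rm (ii)} if $w\in G_f(h)$, then $\|w\|\leq L\|h\|$ and $\ip{w}{h}\leq2q_f(h)$.
\end{pro}

\begin{proof}
Let $f-\frac c2\|\cdot\|^2$ be concave, with $c\geq1$. Then $f(y)+f(-y)\leq c\|y\|^2$, so $0\leq f\leq c\|\cdot\|^2$. In particular, $f$ is continuous and everywhere subdifferentiable. If $v\in\partial f(y)$, then $\ip{v}{z}\leq c(\|y\|+\|z\|)^2$ for all $z$. Hence $\|v\|\leq L\|y\|$ with $L:=4c$.

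Given $y$, choose $v_t\in\partial f_t(y)$ for $t>0$. Then $\|v_t\|\leq L\|y\|$ and $\ip{v_t}{y}\geq f_t(y)$. Every weak sequential cluster point $v$ of $v_t$ as $t\downarrow0$ satisfies (i).

Let $w\in G_f(h)$. Taking $y=w$ in (i) and \eqref{G} gives $\|w\|\leq L\|h\|$. Taking $y=h$ and applying \eqref{G} to all the cluster points gives $\liminf_{t\downarrow0}\ip{v_t}{h}\geq\ip{w}{h}$. Since $f(th)=\int_0^ts\ip{v_s}{h}\,ds$, we get $\liminf_{t\downarrow0}2f_t(h)\geq\ip{w}{h}$. The functions $f_t$ are equi-Lipschitz on bounded sets, so this lower limit equals $2q_f(h)$.
\end{proof}

Our first construction cuts the domain of $G_f$ down to a prescribed cone. It keeps $f$ convex and changes a quadratic form by at most a compact one.

\begin{pro}\label{real}
Let $C\subset H$ be a separable closed convex cone whose linear span has dimension at least three. There are a compact self-adjoint operator $B\geq0$ and a 2-homogeneous $\pi\in\Gamma$ with Lipschitz gradient such that $\pi(y)\leq\ip{By}{y}$ for all $y$ and the following holds. For every bounded self-adjoint $A\geq0$, the function $f(y):=\frac12\ip{Ay}{y}+\pi(y)$ satisfies
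$$
\dom G_f=C^*,\qquad G_f(h)=\{(A+B)h\}\quad\forall h\in C^*.
$$
\end{pro}

\begin{proof}
Define $m:\R^3\to\R$ by $m(r):=(r_1^{-2}+r_2^{-2}+r_3^{-2})^{-1}$ on the open positive octant, and $m:=0$ elsewhere. On the octant, the numbers $u_i:=m/r_i^2$ have sum $1$, and
$$
\partial_im=2m^2r_i^{-3}=2u_i^{3/2}\sqrt m,\qquad
\nabla^2m=8\big((u_iu_j)^{3/2}\big)_{i,j}-6\,{\rm diag}(u_i^2).
$$
So $-6I\leq\nabla^2m\leq8I$ there. Since $m\leq\min_ir_i^2$, both $m$ and $\nabla m$ tend to zero at the boundary of the octant. Hence $m$ has a Lipschitz gradient on $\R^3$, which vanishes off the open octant, and $m+3|\cdot|^2$ is convex.

Fix linearly independent unit vectors $a,b\in C$. The set $C\setminus{\rm span}\{a,b\}$ is nonempty, hence dense in $C$. Choose unit vectors $c_k$, $k\geq1$, in this set so that every unit vector of $C$ is the limit of a subsequence. Put $\delta_k:=k/(k+1)$ for $k\geq0$, and
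$$
a_k:=a+\delta_kb,\qquad \Lambda_ky:=(\ip{a_k}{y},\ip{b}{y},\ip{c_k}{y}),\qquad \psi_k:=m\circ\Lambda_k.
$$
Every value of $\nabla\psi_k$ lies in $C$.

For any $\rho_k>0$ there is $y_k\in H$ with
$$
\ip{a}{y_k}=-\delta_{k-1},\qquad\ip{b}{y_k}=1,\qquad\ip{c_k}{y_k}=\rho_k.
$$
For $j<k$ we have $\ip{a_j}{y_k}\leq0$, so $\nabla\psi_j(y_k)=0$. The vector $\nabla\psi_k(y_k)$ is a positive multiple of $(\delta_k-\delta_{k-1})^{-3}a_k+b+\rho_k^{-3}c_k$. We fix $\rho_k$ so small that
$$
\nabla\psi_k(y_k)=\mu_k(c_k+d_k)\quad\text{with}\quad\mu_k>0,\quad\|d_k\|\leq1/k.
$$
Next, choose $\varepsilon_j\in(0,2^{-j}]$ recursively so that $\varepsilon_j\|\nabla\psi_j(y_k)\|\leq2^{-j}\varepsilon_k\mu_k$ for all $k<j$. The function $\psi:=\sum_j\varepsilon_j\psi_j$ has a Lipschitz gradient with values in $C$, and
\begin{equation}\label{dense}
\big\|(\varepsilon_k\mu_k)^{-1}\nabla\psi(y_k)-c_k\big\|\leq 1/k+2^{-k}.
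\end{equation}

Set $B:=6\sum_k\varepsilon_k\Lambda_k^*\Lambda_k$ and
$$
\pi(y):=\tfrac12\ip{By}{y}+\psi(y)=\sum_k\varepsilon_k\big(m(\Lambda_ky)+3|\Lambda_ky|^2\big).
$$
Then $B$ is compact, $\pi$ is convex and 2-homogeneous, and $0\leq\pi(y)\leq\ip{By}{y}$. By Proposition \ref{pe}, $T_f=\gph\nabla f$. So $w\in G_f(h)$ if and only if $\omega:=w-(A+B)h$ satisfies
\begin{equation}\label{om}
\ip{\omega}{y}\leq\ip{h}{\nabla\psi(y)}\quad\forall y\in H.
\end{equation}
The gradient $\nabla\psi$ vanishes on both half-spaces $\{\ip{b}{\cdot}\leq0\}$ and $\{\ip{a+b}{\cdot}\leq0\}$. Thus \eqref{om} forces $\omega$ to be a multiple of both $b$ and $a+b$, so $\omega=0$. For $\omega=0$, inequality \eqref{om} holds if $h\in C^*$. By \eqref{dense}, it holds only then.
\end{proof}

In the second construction, $G_q$ is coercive on an open half-space, while $q$ is not coercive on its boundary hyperplane.

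\begin{pro}\label{half}
On $X:=\R\oplus\ell^2(\R^2)$ there is a 2-homogeneous $q\in\Gamma$ such that $\inf_{S_X}q=0$,
$$
\dom G_q=\{(-\tau,z):\tau>0,\ z\in\ell^2(\R^2)\}\cup\{0\},
$$
and $\ip{w}{h}\geq\frac1{32}\|h\|^2$ whenever $w\in G_q(h)$.
\end{pro}

\begin{proof}
{\it Step 1: a function of two variables.} Let $N\geq4$. For $s>0$ and $\xi\in\R$, put
$$
R:=\sqrt{s^2+\xi^2},\qquad l:=N+\log(R/s),\qquad r_N(s,\xi):=-\frac{R^2}{2l}.
$$
The function $r_N$ extends continuously by $r_N(0,\xi):=0$. For $s>0$,
\begin{equation}\label{dr}
\partial_sr_N=-\frac sl-\frac{\xi^2}{2sl^2},\qquad
\partial_\xi r_N=-\frac\xi l\Big(1-\frac1{2l}\Big).
\end{equation}
Write $(s,\xi)=R(\cos\varphi,\sin\varphi)$. Then $l=N-\log\cos\varphi$ and $r_N=\frac12R^2\kappa(\varphi)$ with $\kappa=-1/l$. Since $l\geq4$,
$$
\kappa'=\frac{\tan\varphi}{l^2},\qquad
\kappa''=\frac{1+\tan^2\varphi}{l^2}-\frac{2\tan^2\varphi}{l^3}\geq\frac{\tan^2\varphi}{2l^2}.
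$$
In the orthonormal polar frame, the Hessian form of $r_N$ at a vector $(a,b)$ is
$$
\kappa(a^2+b^2)+\kappa'ab+\tfrac12\kappa''b^2\geq-\frac{a^2+b^2}{l}-\frac{a^2}{l^2}\geq-\frac2N(a^2+b^2).
$$

{\it Step 2: definition of $q$.} For $x=(x',x'')\in\R^2\setminus\{0\}$, let $g(x):=x'x''/|x|$, and let $g(0):=0$. For $x\neq0$, the gradient $\nabla g(x)=((x'')^3,(x')^3)/|x|^3$ has norm at most $1$, and $\nabla^2g(x)$ has the eigenvalues $0$ and $-3g(x)/|x|^2$. By \eqref{dr}, the matrix $\partial_\xi r_N(s,g(x))\nabla^2g(x)$ is positive semidefinite. By Step 1 and the chain rule,
$$
\Phi_N(s,x):=\frac{s^2+|x|^2}{N}+r_N(s,g(x))
$$
has a positive semidefinite Hessian on $\{s>0,\ x\neq0\}$. Every segment in $[0,\infty)\times\R^2$ is a limit of segments in this set. By continuity, $\Phi_N$ is convex on $[0,\infty)\times\R^2$. It satisfies $0\leq\Phi_N\leq(s^2+|x|^2)/N$. It is $C^1$ for $s>0$, because $\partial_\xi r_N(s,0)=0$. In the formulas below we put $\nabla g(0):=0$.

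Let $N_n:=2^{n+1}$ for $n\geq1$, so that $\sum_n1/N_n=1/2$. For $x=(x_n)\in\ell^2(\R^2)$, define
$$
q(s,x):=\sum_n\Phi_{N_n}(s,x_n)\quad\text{if } s\geq0,\qquad q(s,x):=+\infty\quad\text{if } s<0.
$$
Then $q\in\Gamma$ is 2-homogeneous. Since $q(0,x)=\sum_n|x_n|^2/N_n$, we have $\inf_{S_X}q=0$. On $\{s>0\}$ the series of gradients converges locally uniformly, so $q$ can be differentiated there term by term.

{\it Step 3: computation of $G_q$.} Write $h=(-\tau,z)$, $w=(-\lambda,(w_n))$ and $\omega_n:=w_n-2z_n/N_n$. By homogeneity, the inequalities \eqref{G} at points with $s>0$ reduce to those with $s=1$. Let $l_n$ be the value of $l$ at $(1,g(x_n))$ for $N=N_n$, and let $u_n:=g(x_n)/l_n$. By \eqref{dr}, these inequalities say that, for all $x$,
\begin{equation}\label{lam}
\begin{split}
\lambda\geq{}&\tau\sum_n\Big(\frac2{N_n}-\frac1{l_n}\Big)+\sum_n\ip{\omega_n}{x_n}\\
&+\sum_n\Big[\Big(1-\frac1{2l_n}\Big)u_n\ip{z_n}{\nabla g(x_n)}-\frac\tau2u_n^2\Big].
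\end{split}
\end{equation}
The first sum always lies in $[1/2,1]$.

Let $\tau>0$. Then \eqref{lam} holds with all $\omega_n=0$ and $\lambda=\tau+\|z\|^2/(2\tau)$. It remains to check \eqref{G} at $s=0$. If $(v_0,(v_n))\in\partial q(0,x)$, then $v_n=2x_n/N_n$. Also $v_0\leq0$, because $q(s,x)\leq q(0,x)+s^2/2$. So \eqref{G} reduces to $0\leq-\tau v_0$, which is true. Hence $h\in\dom G_q$.

Conversely, let $w\in G_q(h)$. Let one $x_n$ run along a coordinate axis of $\R^2$, with all other components zero. Then the last sum in \eqref{lam} vanishes, and we obtain $\omega_n=0$.

Now choose $d_n\in\{-1,1\}^2$ with $\ip{z_n}{d_n}\geq|z_n|$. On the ray $x_n\in\R_+d_n$ we have $u_n\nabla g(x_n)=2^{-3/2}|u_n|d_n$, and $|u_n|$ takes every value in $[0,\infty)$. As $\frac78\cdot2^{-3/2}>\frac14$, inequality \eqref{lam} gives
$$
\lambda\geq\min\{\tau,\tau/2\}+\sum_n\Big(\frac{\mu_n|z_n|}4-\frac{\tau\mu_n^2}2\Big)
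$$
for every finitely supported sequence $\mu_n\geq0$. This excludes $\tau<0$, and it forces $z=0$ when $\tau=0$. For $\tau>0$ it yields $\lambda\geq\tau/2+\|z\|^2/(32\tau)$. Therefore
$$
\ip{w}{h}=\lambda\tau+\sum_n\frac{2|z_n|^2}{N_n}\geq\frac{\tau^2}2+\frac{\|z\|^2}{32}\geq\frac{\|h\|^2}{32}.
$$
This proves the proposition.
\end{proof}

The third construction uses the fact that $T_f$ records only bounded sequences of rescaled gradients. We make $f$ nearly flat in a fixed direction at a sparse sequence of scales. Each of these scales is then hidden by a steep slope in a new orthogonal direction.

\begin{pro}\label{hidden}
If $\dim H=\infty$, there is a $C^1$ function $f\in\Gamma$ such that $T_f\subset\gph I$, $G_f(h)=\{h\}$ for all $h\in H$, and $\inf_{S_H}q_f=0$.
\end{pro}

\begin{proof}
{\it Step 1: a function on $\ell^2$.} Fix $\varepsilon\in(0,1)$ and put $t_k:=\varepsilon^k2^{-k^2}$ for $k\geq1$. Then
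\begin{equation}\label{tail}
\sum_{j>k}t_j\leq2t_{k+1}=\varepsilon4^{-k}t_k,
\end{equation}
and the intervals $W_k:=[\varepsilon t_k,2t_k]$ are disjoint. Let $\theta:\R\to\R$ be the continuous function that equals $\varepsilon t_k$ on $[\varepsilon t_k,t_k]$, is affine on $[t_k,2t_k]$, and satisfies $\theta(s)=s$ outside $\bigcup_kW_k$. It is nondecreasing, and $0\leq s-\theta(s)\leq t_k$ on $W_k$. Put
$$
\Theta(s):=\int_0^s\theta(u)\,du,\qquad\Psi(s):=\int_0^s\min\{1,\max\{u,0\}\}\,du.
$$
Let $\sigma_k$ be the concave $C^1$ function with $\sigma_k(0)=0$, $\sigma_k'(s)=k$ for $s\leq k^{-2}$, and $\sigma_k'(s)=s^{-1/2}$ for $s>k^{-2}$. Then
\begin{equation}\label{sig}
|\sigma_k(s)|\leq k|s|,\qquad\sigma_k(s)\leq2\sqrt{|s|},\qquad\sigma'_k(s)\geq\min\{k,|s|^{-1/2}\}.
\end{equation}
On $\ell^2$, with basis $e_0,e_1,\dots$, define
\begin{gather*}
\xi_k(x):=\frac{x_0}{t_k}-\frac\varepsilon2-\sigma_k\Big(\frac{x_k}{t_k}\Big),\\
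F_\varepsilon(x):=\Theta(x_0)+\frac12\sum_{k\geq1}x_k^2+\varepsilon\sum_{k\geq1}t_k^2\Psi(\xi_k(x)).
\end{gather*}
Each $\xi_k$ is convex, and $\Psi$ is convex, nonnegative and nondecreasing. So $F:=F_\varepsilon$ belongs to $\Gamma$. With $\lambda_k(x):=\Psi'(\xi_k(x))\in[0,1]$, we have
\begin{equation}\label{gradF}
\nabla F(x)-x=(\theta(x_0)-x_0)e_0+\varepsilon\sum_{k\geq1}t_k\lambda_k(x)\big(e_0-\sigma_k'(x_k/t_k)e_k\big).
\end{equation}
This series converges uniformly. Thus $F$ is $C^1$, and
\begin{equation}\label{small}
\|\nabla F(x)-x\|\leq t_1+\varepsilon\sum_k(k+1)t_k\leq2\varepsilon.
\end{equation}
For $j<k$ we have $\xi_j(t_ke_0)<0$. Hence $F(t_ke_0)\leq\varepsilon t_k^2+\varepsilon t_k\sum_{j\geq k}t_j\leq3\varepsilon t_k^2$, which gives
\begin{equation}\label{flat}
q_F(e_0)\leq3\varepsilon.
\end{equation}

{\it Step 2: $\pm(e_k,e_k)\in T_F$ for all $k\geq0$.} We have $\nabla F(x)=x$ for $x=se_k$ with $k\geq1$ and $|s|$ small, and for $x=se_0$ with $s<0$. For $x=\frac12\varepsilon t_ke_0$, we have $\theta(x_0)=x_0$ and $\lambda_j(x)=0$ for $j\leq k$. At these points $\|\nabla F(x)-x\|\leq\sum_{j>k}(j+1)t_j=o(t_k)$, which settles the remaining pair $(e_0,e_0)$.

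{\it Step 3: $T_F\subset\gph I$.} Let $x^n=\tau_ny^n$, where $\tau_n\to0^+$, $y^n\to y$ and $\nabla F(x^n)/\tau_n\rightharpoonup v$. Let $R$ bound the norms of $y^n$ and $\nabla F(x^n)/\tau_n$. For each fixed $k\geq1$, we have $\lambda_k(x^n)=0$ for large $n$, so $v_k=y_k$. To obtain $v_0=y_0$, we first show that
\begin{equation}\label{claim}
t_{k_n}\lambda_{k_n}(x^n)=o(\tau_n)\quad\text{whenever } k_n\to\infty.
\end{equation}
Otherwise, $t_{k_n}\lambda_{k_n}(x^n)\geq\eta\tau_n$ along a subsequence, for some $\eta>0$. Then $|x^n_{k_n}|/t_{k_n}\leq|y^n_{k_n}|/\eta\to0$, because $y^n$ converges in norm. By \eqref{sig}, $\sigma_{k_n}'(x^n_{k_n}/t_{k_n})\to\infty$. But the $k_n$-th coordinate of \eqref{gradF} bounds this quantity by $2R/(\varepsilon\eta)$. This proves \eqref{claim}. The same argument applies to any subsequence of $(x^n)$.

Consider those $n$ for which some $\lambda_k(x^n)$ is positive, and let $k_n$ be the least such $k$. Then $k_n\to\infty$. From $\xi_{k_n}(x^n)>0$ and \eqref{sig} we get $\varepsilon t_{k_n}\leq2(k_n+1)R\tau_n$. By \eqref{tail} and \eqref{claim},
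$$
\sum_kt_k\lambda_k(x^n)\leq t_{k_n}\lambda_{k_n}(x^n)+2(k_n+1)4^{-k_n}R\tau_n=o(\tau_n).
$$

Suppose next that $|\theta(x^n_0)-x^n_0|\geq\eta\tau_n$ along a subsequence, for some $\eta>0$. Then $x_0^n\in W_{j_n}$ with $j_n\to\infty$ and $t_{j_n}\geq\eta\tau_n$. As before, $x^n_{j_n}/t_{j_n}\to0$. By \eqref{sig}, $\xi_{j_n}(x^n)\geq\varepsilon/2-o(1)$. So $\lambda_{j_n}(x^n)\geq\varepsilon/4$ for large $n$, contrary to \eqref{claim}. Therefore $\theta(x^n_0)-x^n_0=o(\tau_n)$, and \eqref{gradF} gives $v_0=y_0$.

{\it Step 4: the direct sum.} Take mutually orthogonal copies $H_j$, $j\geq1$, of $\ell^2$ in $H$, and set
$$
f(x):=\tfrac12\|x\|^2+\sum_j\big(F_{2^{-j}}(P_{H_j}x)-\tfrac12\|P_{H_j}x\|^2\big).
$$
By \eqref{small}, $f$ is $C^1$. It is the direct sum of the functions $F_{2^{-j}}$ and of $\frac12\|\cdot\|^2$ on the orthogonal complement of all the $H_j$. So $f\in\Gamma$.

Step 3, applied to each summand, gives $T_f\subset\gph I$, and hence $h\in G_f(h)$. By Step 2, $T_f$ contains $\pm(e,e)$ for all $e$ in an orthonormal basis of $H$, and hence $G_f(h)\subset\{h\}$. Finally, \eqref{flat} gives $\inf_{S_H}q_f=0$.
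\end{proof}

\section{Second-order optimality conditions}

In our notation, the three conditions of \cite[Definition 4.2]{WY} read as follows.

\begin{defn}
A function $f\in\Gamma$ satisfies the second-order optimality condition of the first, second or third kind if, for some $\beta>0$, respectively:

(I) $2q_f(h)\geq\beta$ for all $h\in S_H$;

(II) for each $h\in S_H$ such that $(h,v)\in T_f$ for some $v$, one such $v$ satisfies $\ip{v}{h}\geq\beta$;

(III) $\ip{w}{h}\geq\beta\|h\|^2$ whenever $w\in G_f(h)$.
\end{defn}

For nonconvex functions, the same definitions are made with the proximal subdifferential $\partial_pf$. With the reference point moved to the origin, \cite[Theorem 4.3]{WY} is the following statement.

\begin{thmB}
Let $f$ be a lower semicontinuous paraconcave function on $H$ that is continuous at $0$, with $f(0)=0$ and $0\in\partial_pf(0)$. Suppose that $f$ is twice epi-differentiable at $0$ for $0$, that the polar cone of $T_f$ has nonempty quasi-relative interior, and that $\dom G_f=H$. Then {\rm (I)}, {\rm (II)} and {\rm (III)} are equivalent.
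\end{thmB}

To measure how much of the domain assumption is needed, we use two notions.

\begin{defn}
Let $K\subset H$ be a closed convex cone.

(i) $K$ is {\it determining} for a class $\mathcal F\subset\Gamma$ if (I), (II) and (III) are equivalent for every $f\in\mathcal F$ with $K\subset\dom G_f$. The constants $\beta$ are allowed to differ.

(ii) $K$ is {\it asymptotic} if $\inf\{d(y,K):y\in M\cap S_H\}=0$ for every infinite-dimensional closed subspace $M$ of $H$.
\end{defn}

The second term is borrowed from distortion theory (cf. \cite{OS}). Every closed subspace of finite codimension is asymptotic, and so are some pointed cones.

\begin{exam}\label{Kp}
For $2\leq p\leq\infty$, let $K_p:=\{(s,x)\in\R\oplus\ell^2:s\geq\|x\|_p\}$. This cone contains no line. Since $d((0,x),K_2)=\|x\|_2/\sqrt2$, the cone $K_2$ is not asymptotic.

Let $p>2$. Every infinite-dimensional closed subspace contains an orthonormal sequence $(0,x^n)$. After passing to a subsequence, $x^n$ is within $2^{-n}$ of the $n$-th term of a disjointly supported sequence in the unit ball of $\ell^2$. The unit vector $x=k^{-1/2}\sum_{n\leq k}x^n$ then satisfies
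$$
d((0,x),K_p)\leq\|x\|_p\leq k^{1/p-1/2}+k^{-1/2}.
$$
So $K_p$ is asymptotic. By Proposition \ref{real} with $C=K_p^*$, it equals $\dom G_f$ for some functions $f\in\Gamma_p\cap\Gamma_e$. Theorem B does not apply to these functions, while Theorem \ref{t1} below does.
\end{exam}

The next proposition shows that only the implication from (III) to (I) is at issue in $\Gamma_p$ and $\Gamma_e$.

\begin{pro}\label{easy}
If $f\in\Gamma_p\cup\Gamma_e$, then {\rm (I)}$\Rightarrow${\rm (II)}$\Rightarrow${\rm (III)}.
\end{pro}

\begin{proof}
Let $f\in\Gamma_p$. Proposition \ref{pp}(i) shows that (I) implies (II). Assume (II), and let $w\in G_f(h)$ with $h\in S_H$. By Proposition \ref{pp}(i) and (II), there is $(-h,v)\in T_f$ with $\ip{v}{-h}\geq\beta$. Then \eqref{G} gives $\ip{w}{h}\geq\beta$.

Let $f\in\Gamma_e$. By Proposition \ref{pe}(i), condition (II) says that $2q_f\geq\beta\|\cdot\|^2$ on $\dom\partial q_f$. This follows from (I). It also implies (I), since for $x\in\dom q_f$ the proximal points $y_\mu$ of $q_f$ satisfy $q_f(y_\mu)\leq q_f(x)$ and $y_\mu\to x$ as $\mu\downarrow0$. Finally, (I) implies (III) by Proposition \ref{pe}(ii).
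\end{proof}

\begin{pro}\label{seq}
If $f\in\Gamma_e$ satisfies {\rm (III)} but not {\rm (I)}, then there are $(y_n,v_n)\in T_f$ with $\|y_n\|=1$, $y_n\rightharpoonup0$ and $v_n\to0$.
\end{pro}

\begin{proof}
Take $x_n\in S_H$ with $q_f(x_n)\to0$, and let $y_n'$ minimize $q_f+\frac12\|\cdot-x_n\|^2$. Then $v_n':=x_n-y_n'\in\partial q_f(y_n')$ and $\|v'_n\|^2\leq2q_f(x_n)\to0$. For large $n$, put $(y_n,v_n):=(y'_n,v'_n)/\|y_n'\|\in T_f$. Since $2q_f(y_n)=\ip{v_n}{y_n}\to0$, every weak cluster point $z$ of $(y_n)$ satisfies $q_f(z)=0$. By Proposition \ref{pe}(iii) and (III), $z=0$.
\end{proof}

We shall need a unit vector $z$ such that both $z$ and $-z$ are close to $K$, whereas the definition of an asymptotic cone gives only one sign. The next proposition supplies both. It is a one-sided analogue of Kato's result that strictly singular operators have restrictions of small norm \cite{Ka}, and the iteration is in the spirit of James's blocking argument \cite{Ja}.

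\begin{pro}\label{sym}
Let $K$ be asymptotic, let $M$ be an infinite-dimensional closed subspace, and let $\eta>0$. Then $d(\cdot,K)\leq\eta\|\cdot\|$ on some infinite-dimensional closed subspace of $M$.
\end{pro}

\begin{proof}
The function $\phi:=d(\cdot,K)$ is continuous and sublinear, and $\phi\leq\|\cdot\|$. Suppose that $\phi\leq\lambda\|\cdot\|$ on $M$, where $\lambda>0$. By iteration, it suffices to find an infinite-dimensional closed subspace of $M$ on which $\phi\leq\frac34\lambda\|\cdot\|$.

Choose recursively an orthonormal sequence $u_n\in M$ with $\phi(u_n)\leq2^{-n}\lambda/20$. Let $x$ belong to the closed span of the vectors $u_{2j-1}-u_{2j}$. Write $x=x^+-x^-$ according to the signs of its coefficients with respect to $(u_n)$. Then $\|x^+\|=\|x^-\|=\|x\|/\sqrt2$, and
$$
\phi(x)\leq\phi(x^+)+\phi(-x^-)\leq\frac\lambda{20}\|x^+\|+\lambda\|x^-\|\leq\frac34\lambda\|x\|,
$$
as required.
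\end{proof}

We can now prove the classification. In the three theorems below, $H$ is infinite-dimensional and $K\subset H$ is a closed convex cone.

\begin{them}\label{t1}
The cone $K$ is determining for $\Gamma_p\cap\Gamma_e$ if and only if it is asymptotic. If it is not, there is a 2-homogeneous $f\in\Gamma$ with Lipschitz gradient and $K\subset\dom G_f$ that satisfies {\rm (III)} but not {\rm (I)}. When $H$ is separable, one can have $\dom G_f=K$.
\end{them}

\begin{proof}
{\it Sufficiency.} Let $K$ be asymptotic, and let $f\in\Gamma_p\cap\Gamma_e$ with $K\subset\dom G_f$. In view of Proposition \ref{easy}, we assume that (III) holds with constant $\beta$ and that (I) fails, and derive a contradiction.

Take $L$ from Proposition \ref{pp} and $(y_n,v_n)$ from Proposition \ref{seq}, and fix $\eta\in(0,1)$. Since $y_n\rightharpoonup0$, we can pass to a subsequence and apply the Gram--Schmidt process to get an orthonormal sequence $(e_n)_{n\geq1}$ with $\|e_n-y_n\|+\|v_n\|\leq2^{-n}\eta$. For $w\in G_f(h)$, we have $\|w\|\leq L\|h\|$, and \eqref{G} gives
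\begin{equation}\label{one}
\ip{w}{e_n}\leq\ip{h}{v_n}+\|w\|\|e_n-y_n\|\leq2^{-n}L\eta\|h\|.
\end{equation}

Let $M$ be the closed span of $(e_n)$. By Proposition \ref{sym}, there are $z\in M\cap S_H$ and $h_\pm\in K$ with $\|h_\pm\mp z\|\leq\eta$. Choose $w_\pm\in G_f(h_\pm)$. Then $w_++w_-\in G_f(h_++h_-)$, so $\|w_++w_-\|\leq2L\eta$. Apply \eqref{one} to $w_+$ if $\ip{w_+}{e_n}\geq0$, and to $w_-$ otherwise. Since $\|h_\pm\|\leq2$, in both cases
$$
|\ip{w_+}{e_n}|\leq|\ip{w_++w_-}{e_n}|+2^{1-n}L\eta.
$$
Hence $\|P_Mw_+\|\leq4L\eta$, and
$$
\beta(1-\eta)^2\leq\ip{w_+}{h_+}\leq\ip{w_+}{z}+\eta\|w_+\|\leq6L\eta.
$$
This is false for small $\eta$.

{\it Necessity.} Suppose that $K$ is not asymptotic. There are $\gamma>0$ and a separable infinite-dimensional closed subspace $M$ with $d(y,K)\geq\gamma\|y\|$ on $M$. Let $C$ be a separable closed convex cone with
$$
\{P_Ky-y:y\in M\}\subset C\subset K^*.
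$$
It exists because $P_K$ is continuous. When $H$ is separable, we take $C=K^*$.

We have $K\subset C^*$. For $y\in M$, $c=P_Ky-y$ and $h\in C^*$,
$$
\|c\|\|h-y\|\geq\ip{c}{h-y}\geq\|c\|^2,
$$
so $\|h-y\|\geq\gamma\|y\|$. Taking $y=P_Mh$ gives
\begin{equation}\label{angle}
\|P_{M^\perp}h\|^2\geq\frac{\gamma^2}{1+\gamma^2}\|h\|^2\quad\forall h\in C^*.
\end{equation}
In particular $C^\perp\cap M=\{0\}$, so $C$ spans an infinite-dimensional space.

Apply Proposition \ref{real} with $A=P_{M^\perp}$. The resulting $f$ belongs to $\Gamma_p\cap\Gamma_e$ and has $\dom G_f=C^*$. By \eqref{angle}, it satisfies (III). For an orthonormal sequence $(e_n)$ in $M$, we have $q_f(e_n)=f(e_n)\leq\ip{Be_n}{e_n}\to0$, since $B$ is compact. So (I) fails.
\end{proof}

\begin{them}\label{t2}
The cone $K$ is determining for $\Gamma_e$ if and only if it contains a closed subspace of finite codimension. If it does not, there is $f\in\Gamma_e$ with $K\subset\dom G_f$ that satisfies {\rm (III)} but not {\rm (I)}. One can take $f$ either 2-homogeneous or, for any given $\alpha\in(0,1)$, real-valued with $\alpha$-H\"older gradient.
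\end{them}

\begin{proof}
{\it Sufficiency.} Let $f\in\Gamma_e$, and let $E\subset\dom G_f$ be a closed subspace of finite codimension. The function $h\mapsto\min\{\|w\|:w\in G_f(h)\}$ is finite and sublinear on $E$. It is lower semicontinuous, because balls are weakly compact and $\gph G_f$ is weakly closed. By Baire's theorem, it is at most $L\|h\|$ for some $L$ (cf. \cite{Ro}).

Suppose that (III) holds and (I) fails, and take $(y_n,v_n)$ from Proposition \ref{seq}. Put $h_n:=P_Ey_n$. Since $E^\perp$ is finite-dimensional, $\|h_n-y_n\|\to0$. Choose $w_n\in G_f(h_n)$ with $\|w_n\|\leq L$. Then
$$
\beta\|h_n\|^2\leq\ip{w_n}{h_n}\leq\ip{h_n}{v_n}+L\|h_n-y_n\|\to0,
$$
although $\|h_n\|\to1$. So (III) implies (I), and Proposition \ref{easy} gives the other implications.

{\it Necessity.} Suppose that $K$ contains no closed subspace of finite codimension. Since $(K^*)^\perp\subset K$, there is an infinite linearly independent sequence of unit vectors $c_n\in K^*$. Let $X$ be their closed span, and let $a:=\sum_{n\geq1}4^{-n}c_n$, which is nonzero. Every $h\in K$ satisfies either $\ip{a}{h}>0$ or $P_Xh=0$.

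Identify $X$ isometrically with $\R\oplus\ell^2(\R^2)$ so that $a/\|a\|=(-1,0)$. With $q$ from Proposition \ref{half}, put
$$
\tilde q(y):=q(P_Xy)+\tfrac12\|P_{X^\perp}y\|^2.
$$
This is a 2-homogeneous member of $\Gamma$, and $G_{\tilde q}(h)=G_q(P_Xh)+P_{X^\perp}h$. Thus $K\subset\dom G_{\tilde q}$, condition (III) holds with $\beta=1/32$, and (I) fails.

For the smooth version, let $f(y):=\inf_u\{\tilde q(u)+\|y-u\|^{1+\alpha}\}$. This is a continuous member of $\Gamma$. As $t\downarrow0$, the functions
$$
f_t(y)=\inf_u\{\tilde q(u)+t^{\alpha-1}\|y-u\|^{1+\alpha}\}
$$
increase to $\tilde q(y)$, because $\tilde q$ is nonnegative and lower semicontinuous. So $f\in\Gamma_e$, $q_f=\tilde q$ and $G_f=G_{\tilde q}$.

The inequality $f(y+z)+f(y-z)-2f(y)\leq2\|z\|^{1+\alpha}$ is inherited from $\|\cdot\|^{1+\alpha}$. It shows that $f$ is differentiable, with
$$
0\leq f(y+z)-f(y)-\ip{\nabla f(y)}{z}\leq2\|z\|^{1+\alpha}.
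$$
By convexity, $\ip{\nabla f(y+z)-\nabla f(y)}{d}\leq2\|z+d\|^{1+\alpha}$ for all $d$. Taking the supremum over $\|d\|=\|z\|$ shows that $\nabla f$ is $\alpha$-H\"older.
\end{proof}

\begin{them}\label{t3}
{\rm (i)} The cone $K$ is determining for $\Gamma_p$ if and only if $K=H$.

{\rm (ii)} No cone is determining for $\Gamma$. In fact, there is a $C^1$ function $f\in\Gamma$ with $G_f=I$ that satisfies {\rm (II)} and {\rm (III)} but not {\rm (I)}.
\end{them}

\begin{proof}
(i) Propositions \ref{pp}(ii) and \ref{easy} show that $H$ is determining. If $K\neq H$, choose $e\in S_H$ with $\ip{e}{h}\leq0$ for all $h\in K$. Define $\theta$ and $\Theta$ as in Step 1 of Proposition \ref{hidden}, but with $t_k:=2^{-k^2}$ and with $t_k/k$ in place of $\varepsilon t_k$. Then $\theta$ is nondecreasing and Lipschitz, and $\Theta(t_k)\leq t_k^2/k$. Moreover $\theta(s)\leq s$, with equality for $s\leq0$ and for $s=2t_k$. This is a one-sided variant of \cite[Example 3.5]{CHNT}.

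The function
$$
f(y):=\Theta(\ip{e}{y})+\tfrac12\|y-\ip{e}{y}e\|^2
$$
belongs to $\Gamma$ and has a Lipschitz gradient. Since $q_f(e)=0$, condition (I) fails. The properties of $\theta$ give
$$
\gph I\subset T_f\subset\{(y,v):y-v\in\R_+e\}.
$$
Hence $G_f(h)\subset\{h\}$ for all $h$, with equality when $\ip{e}{h}\leq0$. So $K\subset\dom G_f$ and (III) holds.

(ii) Take the function of Proposition \ref{hidden}.
\end{proof}

\begin{rem}
For convex functions, Theorem B thus needs no assumption on the quasi-relative interior. One may also drop either paraconcavity or twice epi-differentiability from it. In infinite dimensions, one cannot drop both.
\end{rem}

\begin{rem}\label{nonconvex}
The sufficiency parts of Theorems \ref{t1} and \ref{t2} fail without convexity. The function $f(y)=-(y_1^4+y_2^4)^{1/2}$ on $\R^2$ is concave and 2-homogeneous, with an odd Lipschitz gradient. So $w\in G_f(h)$ means that $\ip{w}{y}=\ip{h}{\nabla f(y)}$ for all $y$. The coordinate vectors give $w=-2h$, and the vectors $(1,\pm1)$ give $w=-\sqrt2h$. Hence $\dom G_f=\{0\}$, and (III) holds at a strict maximizer. In particular, the finite-dimensional equivalence, in the form quoted as \cite[Theorem B]{WY}, needs a further hypothesis. The direct sum of $f$ with $\frac12\|\cdot\|^2$ on $\ell^2$ is paraconcave and twice epi-differentiable. It satisfies (III) but not (I), and the corresponding domain is a subspace of codimension two.
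\end{rem}

\section{Applications to strict local minimizers of order two}

\begin{defn}
The origin is a {\it strict local minimizer of order two} for $f\in\Gamma$ if there is $\beta>0$ such that $f(y)\geq\frac\beta2\|y\|^2$ for all $y$ near $0$.
\end{defn}

This property always implies (I). In finite dimensions the converse is well known; see \cite[Theorem 13.24]{RW}.

\begin{thmC}
Let $\dim H<\infty$ and $f\in\Gamma$. The origin is a strict local minimizer of order two for $f$ if and only if $q_f(h)>0$ for all $h\neq0$.
\end{thmC}

For twice epi-differentiable convex functions in finite dimensions, this gives a pointwise criterion with no domain assumption. Here $G_f$ is the regular coderivative of $\partial f$ at $(0,0)$.

\begin{coro}
Let $\dim H<\infty$ and $f\in\Gamma_e$. The following are equivalent:

{\rm (i)} the origin is a strict local minimizer of order two for $f$;

{\rm (ii)} $f$ satisfies {\rm (III)};

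{\rm (iii)} $0\notin G_f(h)$ for every $h\neq0$.
\end{coro}

\begin{proof}
Statement (i) implies (I), and hence (ii) by Proposition \ref{easy}. Clearly (ii) implies (iii). By Proposition \ref{pe}(iii) and Theorem C, (iii) implies (i).
\end{proof}

In infinite dimensions, (I) does not imply quadratic growth \cite[Example 5.1]{WY}. The hypotheses of Section 4 do not repair this, because of the familiar lack of uniform second-order expansions for integral functionals (cf. \cite{BN}).

\begin{exam}
Let $\chi(s):=s^2/2$ for $|s|\leq1$ and $\chi(s):=|s|-1/2$ otherwise. On $L^2(0,1)$, the convex function $f(x):=\int_0^1\chi(x(s))\,ds$ has a Lipschitz gradient, and $f_t$ increases to $\frac12\|\cdot\|^2$ as $t\downarrow0$. So $f\in\Gamma_p\cap\Gamma_e$ and $G_f=I$. For $x_n:=n\mathbf 1_{(0,n^{-3})}$, however, $\|x_n\|^2=1/n$ and $f(x_n)\leq1/n^2$.
\end{exam}

Some uniformity is therefore needed, as in \cite[Theorem 5.1]{WY}. We use the following one-sided form:
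\begin{equation}\label{unif}
\forall\varepsilon>0\ \ \exists\delta>0:\qquad f(y)\geq q_f(y)-\varepsilon\|y\|^2\quad\text{whenever }\|y\|\leq\delta.
\end{equation}

\begin{them}
Let $\dim H=\infty$, let $K\subset H$ be a closed convex cone, and let $\mathcal U_K$ be the class of all $f\in\Gamma_e$ that satisfy \eqref{unif} and $K\subset\dom G_f$. Then {\rm (III)} is equivalent to the origin being a strict local minimizer of order two

{\rm (i)} for all paraconcave $f\in\mathcal U_K$ if and only if $K$ is asymptotic;

{\rm (ii)} for all $f\in\mathcal U_K$ if and only if $K$ contains a closed subspace of finite codimension.
\end{them}

\begin{proof}
Under \eqref{unif}, the origin is a strict local minimizer of order two if and only if (I) holds. The sufficiency statements thus follow from Theorems \ref{t1} and \ref{t2}. The 2-homogeneous counterexamples in those theorems satisfy $f=q_f$, and hence \eqref{unif}. This proves necessity.
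\end{proof}

\section{Conclusions}

For lower semicontinuous convex functions on an infinite-dimensional Hilbert space, we have determined which closed convex cones can replace the whole space in the domain assumption of Wei and Yao. The four combinations of paraconcavity and twice epi-differentiability give four different answers: the asymptotic cones, the cones containing a closed subspace of finite codimension, the whole space, and no cone at all. Under the uniformity condition \eqref{unif}, the first two answers also describe when the condition of the third kind characterizes strict local minimizers of order two. By Remark \ref{nonconvex}, these two answers do not extend to nonconvex functions.

\begin{thebibliography}{99}

\bibitem{AG} F. J. Arag\'on Artacho and M. H. Geoffroy, Metric subregularity of the convex subdifferential in Banach spaces, J. Nonlinear Convex Anal. 15 (2014), 35--47.

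\bibitem{At} H. Attouch, Variational Convergence for Functions and Operators, Pitman, Boston, 1984.

\bibitem{BN} J. M. Borwein and D. Noll, Second order differentiability of convex functions in Banach spaces, Trans. Amer. Math. Soc. 342 (1994), 43--81.

\bibitem{CHNT} N. H. Chieu, L. V. Hien, T. T. A. Nghia and H. A. Tuan, Second order optimality conditions for strong local minimizers via subgradient graphical derivative, arXiv:1903.05746.

\bibitem{CLY} N. H. Chieu, G. M. Lee and N. D. Yen, Second-order subdifferentials and optimality conditions for $C^1$-smooth optimization problems, Appl. Anal. Optim. 1 (2017), 461--476.

\bibitem{Do} C. N. Do, Generalized second-order derivatives of convex functions in reflexive Banach spaces, Trans. Amer. Math. Soc. 334 (1992), 281--301.

\bibitem{EM} A. C. Eberhard and B. S. Mordukhovich, First-order and second-order optimality conditions for nonsmooth constrained problems via convolution smoothing, Optimization 60 (2011), 253--275.

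\bibitem{EW} A. Eberhard and R. Wenczel, Some sufficient optimality conditions in nonsmooth analysis, SIAM J. Optim. 20 (2009), 251--296.

\bibitem{Ja} R. C. James, Uniformly non-square Banach spaces, Ann. of Math. 80 (1964), 542--550.

\bibitem{Ka} T. Kato, Perturbation theory for nullity, deficiency and other quantities of linear operators, J. Analyse Math. 6 (1958), 261--322.

\bibitem{KKMP} P. D. Khanh, V. V. H. Khoa, B. S. Mordukhovich and V. T. Phat, Second-order subdifferential optimality conditions in nonsmooth optimization, SIAM J. Optim. 35 (2025), 678--711.

\bibitem{OS} E. Odell and Th. Schlumprecht, The distortion problem, Acta Math. 173 (1994), 259--281.

\bibitem{Ro} S. M. Robinson, Normed convex processes, Trans. Amer. Math. Soc. 174 (1972), 127--140.

\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

\bibitem{WY} Z. Wei and J.-C. Yao, Second-order optimality conditions by generalized derivatives and applications in Hilbert spaces, arXiv:1607.06569.

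\end{thebibliography}

\end{document}
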